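# Rank-Based Parallel Scheduling under Unknown Concave Speedup Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch of parallelizable jobs shares a divisible resource, and all jobs have the same concave speedup function. The SmartFill algorithm of Li, Ju, Eryilmaz and Shroff tailors an optimal schedule to this function, and it beats the earlier heSRPT policy in experiments. For mean flow time, both policies are *rank rules*: they look only at the number of unfinished jobs and the order of their sizes. We ask how much can be gained by tailoring the rule to the speedup function.

For mean flow time, we bound this gain from both sides. One closed-form rank rule, *ArcFill*, is within a factor $\frac12(1+\cot\frac12)<1.416$ of optimal for all concave speedup functions at once, and no rank rule achieves $1.311$. With $\pi/2$ times the resource, ArcFill is never worse than the original optimum, and no rank rule achieves this with less than $3/2$ times the resource. The worst-case ratio of heSRPT with exponent $p\le 1/2$ is exactly $2-p$, and on one instance every exponent loses a factor $1.36$. For arbitrary weights and job-dependent concave speedup functions, we obtain a factor $20/11$ from the weights and an optimal completion order alone.

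## 1. Introduction

A cluster that runs parallelizable jobs must decide how to divide its processors among them. Favoring short jobs empties the system quickly, while spreading the processors evenly uses them efficiently. The right compromise depends on the *speedup function* $s(\theta)$, the service rate of a job that holds an amount $\theta$ of the resource. This function has to be measured, and it changes with the workload and the hardware.

Berg, Vesilo and Harchol-Balter [2] found the optimal policy, heSRPT, for a batch of jobs with $s(\theta)=\theta^p$. Li, Ju, Eryilmaz and Shroff [1] extended the solution to general concave $s$. Their algorithm, SmartFill, computes a scheduling matrix from $s$ by repeated water-filling. In two experiments, its mean slowdown is 6.3% and 13.6% below that of heSRPT with a fitted exponent. This leaves open how large the advantage can become, and whether a single matrix could serve every $s$ almost as well.

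The known guarantees without $s$ concern EQUI, which splits the resource equally. For linear speedup, EQUI is 2-competitive, and no policy without size information does better [3]. Edmonds et al. [4] proved a factor $2+\sqrt3$ for jobs with several phases of sublinear speedup. Recently, Jäger, Lindermayr and Zondervan [5] proved that proportional fairness is 2-competitive in a class of problems that includes concave speedup functions. With equal weights and a common $s$, that policy is EQUI. We know of no earlier guarantee below 2 for a policy that ignores $s$. Job orders as advice [6] and unknown machine speeds [7, 8] have been studied in other machine models.

In this paper, we determine the best guarantee of a single scheduling matrix to within 8%, for mean flow time and a common concave speedup function. We make three contributions in this setting.

First, we prove the *Balance Rule*. If the shape of the allocation satisfies a one-parameter family of inequalities, then linear speedup is its worst case among all concave functions. This gives its exact worst-case ratio.

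Second, we design *ArcFill*, which meets all these inequalities with equality. Its ratio is exactly $\frac12(1+\cot\frac12)\approx1.4152$. With $\pi/2$ times the resource, in the spirit of resource augmentation [9], its ratio is 1.

Third, we prove lower bounds. Every scheduling matrix has ratio above $1.311$, and needs at least $3/2$ times the resource to reach ratio 1. Thus SmartFill improves on any fixed matrix by more than 23.7% on some instance, but never improves on ArcFill by more than 29.4%. Its worst-case advantage over heSRPT with the best exponent for the instance is a factor between $1.36$ and $1.5$. Over heSRPT with an exponent chosen only for a close uniform fit to $s$, its advantage is unbounded.

Finally, we consider weights and job-dependent speedup functions. Given an optimal completion order, a two-level rule is within $20/11$ of optimal without using the speedup functions. That order is known in the weighted model of [1], so the bound covers mean slowdown. With general weights, however, no constant amount of extra resource gives ratio 1.

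## 2. System Model and Problem Statement

We use the model of [1, 2] with the bandwidth normalized to 1. There are $M$ jobs of sizes $x_1\ge\dots\ge x_M>0$, all present at time 0. A schedule gives job $i$ an allocation $\theta_i(t)\ge0$. The job is served at rate $s(\theta_i(t))$ until it completes at time $T_i$. The schedule has *budget* $\beta$ if $\sum_i\theta_i(t)\le\beta$ for all $t$.

A *speedup function* is a continuous, concave, nondecreasing function $s$ on $[0,\infty)$ with $s(0)=0<s(1)$. A function given only on $[0,1]$ may be extended by a constant. We write $s'$ for the right derivative and $z^+=\max(z,0)$.

Let $k(t)$ be the number of unfinished jobs. Until Section 7, the cost is the total flow time
$$J=\sum_{i=1}^M T_i=\int_0^\infty k(t)\,dt.$$
Let $J^*$ be the infimum of $J$ over schedules with budget 1. This is the value attained by SmartFill in [1], but our proofs do not rely on that algorithm.

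**Definition 1.** A *rank rule* with budget $\beta$ is an array $\Theta=(\theta_i^k)_{1\le i\le k<\infty}$ of nonnegative numbers in which each column $(\theta_1^k,\dots,\theta_k^k)$ sums to at most $\beta$. When $k$ jobs are unfinished, the one with the $i$-th smallest index receives $\theta_i^k$. The *ratio* of the rule is
$$\rho(\Theta)=\sup J^\Theta/J^*,$$
where the supremum is over all $M$, all sizes and all speedup functions.

The scheduling matrices of heSRPT and SmartFill have this form. Our problem is to minimize $\rho(\Theta)$.

Our hard instances are built from
$$\operatorname{cap}_m(\theta)=\min(1,m\theta).$$
The model of [1] also requires strict monotonicity, strict concavity and differentiability. The function $m\theta/(1+(m\theta)^n)^{1/n}$ has these properties and lies between $2^{-1/n}\operatorname{cap}_m$ and $\operatorname{cap}_m$. Substituting it for $\operatorname{cap}_m$ raises $J^*$ by a factor of at most $2^{1/n}$. It preserves our lower bounds on $J^\Theta$, which use only upper bounds on $s$. Letting $n$ grow, all our lower bounds therefore hold in the model of [1].

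Section 3 proves the Balance Rule, and Section 4 applies it to ArcFill. Section 5 gives the lower bound for all rank rules. Section 6 treats heSRPT, and Section 7 treats weights and job-dependent speedup functions.

## 3. The Balance Rule

A *profile* is a nonnegative, nondecreasing, integrable function $\phi$ on $[0,1)$ with positive integral. It defines the rank rule
$$\theta_i^k=\int_{(i-1)/k}^{i/k}\phi(u)\,du,$$
whose budget is $\int_0^1\phi$. The columns are nondecreasing, so smaller jobs are served at least as fast as larger ones. Hence the unfinished jobs are always $1,\dots,k(t)$. Define
$$\mu(\phi)=\int_0^1u\,\phi(u)\,du .$$

**Definition 2.** A profile is *balanced* if
$$\int_0^1(L\phi(u)-1)^+\,du\;\le\;\int_0^L(L-u)\,\phi(u)\,du\qquad\text{for all }L\in[0,1].\tag{1}$$

The left side measures the resource given to short jobs above the level $1/L$. The right side measures the resource kept for the longest fraction $L$ of the jobs. The following theorem is our main tool.

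**Theorem 1 (Balance Rule).** *The rank rule of a balanced profile $\phi$ has ratio exactly $1/\mu(\phi)$. This ratio is approached by many equal jobs with linear speedup.*

### 3.1 Preliminary Results

We first record an accounting identity.

**Proposition 2.** *Consider a schedule with finite budget that completes all jobs. Let $\pi_t$ list the unfinished jobs by nonincreasing remaining size, with ties broken by index. For any reals $\alpha_1,\dots,\alpha_M$,*
$$\sum_{i=1}^M\alpha_ix_i=\int_0^\infty\sum_{i=1}^{k(t)}\alpha_i\,s\big(\theta_{\pi_t(i)}(t)\big)\,dt .$$

*Proof.* Let $y_j(t)$ be the remaining size of job $j$, and let $y_{(i)}(t)$ be the $i$-th largest remaining size. The function $\Psi=\sum_i\alpha_iy_{(i)}$ is Lipschitz. It starts at $\sum_i\alpha_ix_i$ and ends at 0.

Fix a list $\pi$ of $k$ jobs. On the set of times with $\pi_t=\pi$, the function $\Psi$ agrees with the Lipschitz function $\sum_{i\le k}\alpha_iy_{\pi(i)}$. Their derivatives therefore agree almost everywhere on that set. There are finitely many lists, so integrating $-\Psi'$ gives the claim. ∎

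Next we bound $J^*$ through water-filling. For $a\ge0$ and a price $\lambda>0$, let the *demand* $d(a,\lambda)$ be the length of the interval $\{\theta\in(0,1):as'(\theta)>\lambda\}$. It is nondecreasing in $a$ and nonincreasing in $\lambda$. Computing the area under $as'$ by horizontal slices gives
$$a\,s(\min(\theta,1))=\int_0^\infty\min\big(\theta,d(a,\lambda)\big)\,d\lambda.\tag{2}$$
Given coefficients $a_i$, write $d_i(\lambda)=d(a_i,\lambda)$ and $D_k=d_1+\dots+d_k$, with $D_0=0$.

The next proposition expresses, in terms of demands, the cost coefficients of [1, Proposition 9] and the fixed-order prices of [5, Section 2.1.3].

**Proposition 3.** *There are $0<a_1\le\dots\le a_M$ such that*
$$\int_0^\infty\min\big(1,D_k(\lambda)\big)\,d\lambda=k\qquad(k=0,\dots,M).\tag{3}$$
*They satisfy $J^*\ge\sum_ia_ix_i$.*

*Proof.* Suppose $a_1,\dots,a_{k-1}$ have been chosen. Adding job $k$ with coefficient $a$ raises the integral in (3) by
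$$h_k(a)=\int_0^\infty\min\big(d(a,\lambda),\,(1-D_{k-1}(\lambda))^+\big)\,d\lambda .$$
The demand is monotone in $a$ and has integral $as(1)$, so $h_k$ is continuous. Since $d\le1$, we also have $h_k(a)\ge as(1)-(k-1)$. Moreover, $h_1(0)=0$, and $h_k(a_{k-1})\le h_{k-1}(a_{k-1})=1$ for $k\ge2$. So we can solve $h_k(a_k)=1$ with $a_1>0$ and $a_k\ge a_{k-1}$.

If $\theta_1+\dots+\theta_k\le1$, then $\sum_{i\le k}\min(\theta_i,d_i)\le\min(1,D_k)$ at every price. By (2) and (3), this gives $\sum_{i\le k}a_is(\theta_i)\le k$. Proposition 2 then yields $\sum_ia_ix_i\le J$ for every schedule with budget 1. ∎

The following proposition is the step that uses balance.

**Proposition 4.** *Let $\phi$ be balanced. Let $\delta\ge0$ be a nondecreasing step function on $[0,1]$ with finitely many steps, and let $\Delta(u)=\int_0^u\delta$. Then*
$$\int_0^1\min(\phi,\delta)\,du\;\ge\;\int_0^1\phi(u)\min\big(1,\Delta(u)\big)\,du .$$

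*Proof.* First take $0\le t<\tau\le1$ and $L=\tau-t$. By (1) and the monotonicity of $\phi$,
$$\int_t^1(L\phi-1)^+\,du\le\int_0^L(L-u)\phi(u)\,du\le\int_t^\tau(\tau-u)\phi(u)\,du .$$
Subtract the first and last expressions from $L\int_t^1\phi$, and divide by $L$. This gives
$$\int_t^1\min\Big(\phi,\frac1L\Big)\,du\ge\int_0^1\phi(u)\min\Big(1,\frac{(u-t)^+}{L}\Big)\,du.\tag{4}$$

Now let $\tau$ be the first point where $\Delta=1$, or $\tau=1$ if there is none. Let $t_r$ be the jump points of $\delta$ in $[0,\tau)$, counting the initial value as a jump at 0. Put $L_r=\tau-t_r$, and write the jump at $t_r$ as $c_r/L_r$. Then $c_r\ge0$ and $\sum_rc_r=\Delta(\tau)\le1$. Almost everywhere,
$$\delta\ge\sum_r\frac{c_r}{L_r}\mathbf 1_{[t_r,1]},\qquad\min(1,\Delta(u))=\sum_rc_r\min\Big(1,\frac{(u-t_r)^+}{L_r}\Big).$$
In the second relation, both sides equal $\Delta(u)$ for $u\le\tau$ and equal 1 for $u>\tau$.

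By concavity of the minimum, $\min(\phi,\delta)\ge\sum_rc_r\mathbf 1_{[t_r,1]}\min(\phi,1/L_r)$. Integrating and applying (4) to each term completes the proof. ∎

Our lower bounds use two test instances.

**Proposition 5.** *Suppose a rank rule completes $n$ jobs of size 1 at cost $J$.*

*(a) If $s\le\operatorname{cap}_n$, then $J\ge n+\sum_{i=1}^n(1-n\theta_i^n)^+$.*

*(b) Suppose $s(\theta)\le m\theta$, and every column, sorted in nondecreasing order, satisfies $\sum_i(i-\frac12)\theta_i^k\le gk$. Then $mgJ\ge n^2/2$. For the rule of any profile $\phi$, one may take $g=\mu(\phi)$.*

*Proof.* (a) All service rates are at most 1, so no job completes before time 1. Column $n$ is therefore used throughout $[0,1)$. At time 1, job $i$ has remaining size at least $(1-n\theta_i^n)^+$, and it needs at least that much further time.

(b) Apply Proposition 2 with $\alpha_i=i-\frac12$. The left side is $n^2/2$. By the rearrangement inequality, the integrand is at most $mg\,k(t)$. For a profile, monotonicity gives $(i-\frac12)\theta_i^k\le k\int_{(i-1)/k}^{i/k}u\phi(u)\,du$, and we sum over $i$. ∎

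### 3.2 Proof of the Balance Rule

*Proof of Theorem 1.* Take the coefficients of Proposition 3, and fix $k\le M$. For each price $\lambda$, set
$$\delta_\lambda(u)=k\,d_{\lceil ku\rceil}(\lambda),\qquad\Delta_\lambda(u)=\int_0^u\delta_\lambda .$$
The function $\delta_\lambda$ is nondecreasing because the $a_i$ are. On $[(i-1)/k,\,i/k]$, the functions $\phi$ and $\delta_\lambda$ have integrals $\theta_i^k$ and $d_i(\lambda)$. Proposition 4 therefore gives
$$\sum_{i\le k}\min\big(\theta_i^k,d_i(\lambda)\big)\ge\int_0^1\min(\phi,\delta_\lambda)\,du\ge\int_0^1\phi\,\min(1,\Delta_\lambda)\,du.\tag{5}$$

Write $ku=j+\eta$ with $j$ an integer and $0\le\eta<1$. Then $\Delta_\lambda(u)=(1-\eta)D_j(\lambda)+\eta D_{j+1}(\lambda)$. By concavity and (3),
$$\int_0^\infty\min(1,\Delta_\lambda(u))\,d\lambda\ge(1-\eta)j+\eta(j+1)=ku .$$
Integrating (5) over $\lambda$ and using (2), we obtain
$$\sum_{i\le k}a_i\,s(\theta_i^k)\ge k\,\mu(\phi).$$
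Integrating this over time gives $\mu(\phi)J^\Theta\le\sum_ia_ix_i\le J^*$.

For the matching lower bound, take $n$ jobs of size 1 and $s=\operatorname{cap}_1$, which is linear on $[0,1]$. Serving them one at a time shows $J^*\le n(n+1)/2$. Proposition 5(b) gives $J^\Theta\ge n^2/(2\mu(\phi))$. Let $n\to\infty$. ∎

The coefficients $a_i$ depend on $s$, but they appear only in the analysis. The rule itself never computes them.

## 4. ArcFill Algorithm

Theorem 1 suggests moving resource toward the short jobs until (1) becomes tight. An arcsine density makes it tight for every $L$ at once. For $0<\beta\le\pi/2$, put
$$\gamma=\frac\pi4-\frac\beta2,\qquad\ell=\tan\gamma,\qquad R=\sqrt{1+\ell^2},$$
and define
$$\phi_\beta(u)=\begin{cases}0,&u<\ell,\\ (R^2-u^2)^{-1/2},&\ell\le u<1.\end{cases}$$
Since $\arcsin(\ell/R)=\gamma$ and $1/R=\cos\gamma$, the rule of this profile has the following closed form.

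> **Algorithm 1: ArcFill with budget $\beta$**
>
> 1. Set $\gamma=\pi/4-\beta/2$ and $\Phi(u)=\big(\arcsin(u\cos\gamma)-\gamma\big)^+$.
> 2. While $k$ jobs are unfinished, give the $i$-th largest $\Phi(i/k)-\Phi((i-1)/k)$.

The following theorem gives its exact ratio.

**Theorem 6.** *For $0<\beta\le\pi/2$, ArcFill has budget $\beta$ and ratio exactly*
$$\tfrac12\Big(1+\cot\frac\beta2\Big).$$
*This is less than $1.416$ for $\beta=1$, and it equals 1 for $\beta=\pi/2$.*

*Proof.* The budget is $\Phi(1)=\pi/2-2\gamma=\beta$. Also,
$$\mu(\phi_\beta)=\sqrt{R^2-\ell^2}-\sqrt{R^2-1}=1-\ell=\frac{2}{1+\cot(\beta/2)} .$$
By Theorem 1, it remains to check (1).

If $L\le\ell$, then $L\phi_\beta\le1$, and both sides vanish.

If $L>\ell$, put $\bar L=\sqrt{R^2-L^2}\in[\ell,1]$. Then $L\phi_\beta(u)>1$ exactly when $u>\bar L$. The left side of (1) is
$$L\Big(\arcsin\frac1R-\arcsin\frac{\bar L}R\Big)-(1-\bar L),$$
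and the right side is
$$L\Big(\arcsin\frac LR-\arcsin\frac\ell R\Big)-(1-\bar L).$$
These are equal, because $\arcsin\frac1R+\arcsin\frac\ell R=\frac\pi2=\arcsin\frac LR+\arcsin\frac{\bar L}R$. ∎

For $\beta=\pi/2$, the allocation is simply $\arcsin\frac ik-\arcsin\frac{i-1}k$. About 57% more resource thus makes up for knowing nothing about $s$, on every instance.

The next proposition shows that the Balance Rule cannot give a better constant.

**Proposition 7.** *Among balanced profiles with integral $\beta\le\pi/2$, the profile $\phi_\beta$ maximizes $\mu$.*

*Proof.* For a profile $\psi$, condition (1) is equivalent to $\int_0^1\min(1,L\psi)\,du\ge\int_0^1\psi\min(L,u)\,du$. Define
$$F(y)=\int_\ell^1\min(1,Ly)\,dL,\qquad K(u)=u-\int_\ell^1\min(L,u)\,dL .$$
Integrating the condition over $L\in[\ell,1]$ gives $\mu(\psi)\le\int_0^1(F(\psi)+K\psi)\,du$, with equality for $\phi_\beta$.

We have $F'(y)=\frac12(\min(1,y^{-2})-\ell^2)^+$. Also, $K(u)=\ell u$ for $u<\ell$, and $K(u)=\frac12(u^2+\ell^2)$ for $u\ge\ell$. Hence $F'(\phi_\beta(u))+K(u)$ equals $R^2/2$ for $u\ge\ell$, and is at most $R^2/2$ for $u<\ell$.

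So $\phi_\beta(u)$ maximizes the concave function $F(y)+(K(u)-R^2/2)y$ over $y\ge0$. Integrating over $u$ and using $\int\psi=\int\phi_\beta$ completes the proof. ∎

## 5. A Lower Bound for All Rank Rules

We now allow arbitrary rank rules, whose columns need not be monotone or related to one another. We use the inequality behind the classical mean-busy-time bound (see [10]): for integrable $f:[0,\infty)\to[0,1]$,
$$\int_0^\infty\lambda f(\lambda)\,d\lambda\ge\frac12\Big(\int_0^\infty f\Big)^2.\tag{6}$$
It holds because, for a given integral, the left side is smallest when $f$ is the indicator of an initial interval.

**Theorem 8.** *If a rank rule with budget $\beta$ has ratio $\rho\le2$, then $\rho\ge1$ and*
$$\rho\Big(\beta-\frac{(2-\rho)^2}2\Big)\ge1.\tag{7}$$
*In particular, every rank rule with budget 1 has ratio greater than $1.311$, and ratio 1 requires $\beta\ge3/2$.*

*Proof.* Fix $k$, and take $k$ jobs of size 1 with $s=\operatorname{cap}_k$. An equal split shows $J^*\le k$. By Proposition 5(a),
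$$\sum_i(1-k\theta_i^k)^+\le(\rho-1)k .$$
In particular, $\rho\ge1$.

Sort column $k$ in nondecreasing order, and put $z_i=\min(1,k\theta_i^k)$. Then $\sum_iz_i\ge(2-\rho)k$. Applying (6) to the function equal to $z_i$ on $[k-i,k-i+1)$ gives
$$\sum_i\big(k-i+\tfrac12\big)z_i\ge\tfrac12(2-\rho)^2k^2 .$$
Therefore
$$\sum_i\big(i-\tfrac12\big)\theta_i^k\le k\beta-\frac1k\sum_i\big(k-i+\tfrac12\big)z_i\le gk,\qquad g=\beta-\frac{(2-\rho)^2}2 .$$

This holds for every $k$. Now take $n$ jobs of size 1 with $s=\operatorname{cap}_1$. Proposition 5(b) gives $g>0$ and $n^2/2\le gJ^\Theta\le g\rho\,n(n+1)/2$. Letting $n\to\infty$ proves (7).

For $\beta=1$, the left side of (7) is increasing on $[1,2]$ and is below $0.9999$ at $\rho=1.311$. For $\rho=1$, inequality (7) reads $\beta\ge3/2$. ∎

Theorems 6 and 8 place the best ratio of a rank rule with budget 1 between $1.311$ and $1.416$. They place the least budget that gives ratio 1 between $3/2$ and $\pi/2$.

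## 6. Comparison with heSRPT

For $0\le p<1$, put $q=1/(1-p)$. The policy heSRPT$_p$ allocates $\theta_i^k=(i/k)^q-((i-1)/k)^q$ [2, Theorem 5]. Its profile is $qu^{q-1}$, for which $\mu=1/(2-p)$. The case $p=0$ is EQUI. We consider three ways to choose $p$.

### 6.1 A Fixed Exponent

**Theorem 9.** *For $0\le p\le1/2$, the ratio of heSRPT$_p$ is exactly $2-p$.*

*Proof.* We check (1). Its right side is $L^{q+1}/(q+1)$. Since the profile is nondecreasing, its left side equals $L(1-u^q)-(1-u)$ for some $u\in[0,1]$. Put $y=u^q$ and $r=1/q\ge1/2$. Young's inequality gives
$$L(1-y)\le\frac{L^{q+1}}{q+1}+\frac{(1-y)^{1+r}}{1+r}.$$
It therefore suffices to show that
$$\frac{(1-y)^{1+r}}{1+r}+y^r\le1 .$$
The left side is nonincreasing in $r$, so we may take $r=1/2$. Its derivative in $y$ is then $\frac1{2\sqrt y}-\sqrt{1-y}\ge0$, and its value at $y=1$ is 1. Theorem 1 now applies. ∎

Thus heSRPT$_{1/2}$ is within $3/2$ of optimal for every concave speedup function.

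### 6.2 The Best Exponent for the Instance

The next example shows that tuning $p$ to both $s$ and the job sizes cannot bring this factor below $1.36$.

**Theorem 10.** *There is an instance with two job sizes on which heSRPT$_p$ costs more than $1.36\,J^*$ for every $p\in[0,1)$.*

*Proof.* Take $s=\operatorname{cap}_m$ and $M=m^2$. Give $m$ jobs size $1+X$, where $X=5m^2/9$, and give the others size 1. Split the resource into $m$ equal parts. On each part, run $m-1$ small jobs and then one large job. This shows
$$J^*\le\frac{m^2(m+1)}2+mX=\frac{19m^3+9m^2}{18}.$$

For heSRPT$_p$, define $b_1,b_2,\dots$ by the triangular system $\sum_{i\le k}b_is(\theta_i^k)=k$. Integrating over time gives $J=\sum_ib_ix_i$ for any sorted sizes. So the cost on our instance is $XJ_m+J_M$, where $J_n$ is the cost on $n$ jobs of size 1.

Proposition 5(b) gives $J_M\ge(2-p)m^3/2$. In Proposition 5(a), keep only the first $j=\lfloor5^{p-1}m\rfloor$ terms. Since $(j/m)^q\le1/5$, we get
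$$J_m\ge m+j-m(j/m)^q\ge m\big(\tfrac45+5^{p-1}\big)-1 .$$
With $r=1-p$, these bounds give
$$\frac J{J^*}\ge\frac{17+10\cdot5^{-r}+9r-10/m}{19+9/m}.$$
The convex function $17+10\cdot5^{-r}+9r$ has minimum
$$17+\frac9{\ln5}\Big(1+\ln\frac{10\ln5}9\Big)>25.842 .$$
Since $1.36\cdot19=25.84$, any sufficiently large $m$ works for all $p$. ∎

### 6.3 A Fitted Exponent

The benchmark in [1] chooses $p$ by fitting a power law to $s$. Even an arbitrarily close uniform fit gives no constant guarantee.

**Theorem 11.** *Fix $p\in(0,1)$ and $\varepsilon>0$. Take $M$ jobs of size 1 and $s(\theta)=\theta^p+\varepsilon\operatorname{cap}_M(\theta)$, so that $|s(\theta)-\theta^p|\le\varepsilon$ everywhere. Then heSRPT$_p$ satisfies*
$$\liminf_{M\to\infty}\frac J{J^*}\ge\frac q{2(1+\ln q)},$$
*which tends to infinity as $p\to1$.*

*Proof.* An equal split shows $J^*\le M/\varepsilon$. Put $\eta=(\ln q)/q$. With $k$ jobs left, the first $\lfloor(1-\eta)k\rfloor$ jobs together receive at most $(1-\eta)^q\le1/q$. There are at most $\eta M+1$ other jobs. Hence
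$$\sum_i\operatorname{cap}_M(\theta_i^k)\le M/q+\eta M+1 .$$
By concavity, $\sum_i(\theta_i^k)^p\le M^{1-p}$. So the total service rate is always at most $S=\varepsilon M(1+\ln q)/q+\varepsilon+M^{1-p}$. The $j$-th completion occurs no earlier than $j/S$, which gives $J\ge M^2/(2S)$. ∎

## 7. Discussion: Weights and Job-Dependent Speedup Functions

### 7.1 The Extended Model

Now let job $i$ have its own speedup function $s_i$ and a weight $w_i>0$, and let $J=\sum_iw_iT_i$. The sizes need not be sorted. The indices instead record a proposed completion order $M,\dots,1$.

We extend profiles to weights as heSRPT does [2]. Normalize the weights of the unfinished jobs to sum to 1, and lay them out in index order as consecutive subintervals of $[0,1]$. Each job receives the integral of $\phi$ over its subinterval. This rule uses only the weights and the order.

### 7.2 A Guarantee below Two

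**Theorem 12.** *Let $\phi$ be a profile with integral 1 and values in $[h/2,h]$ for some $h>0$, and let $\nu=\int_0^1\min(1,u\phi(u))\,du$. If some schedule with budget 1 and $T_1\ge\dots\ge T_M$ has cost $J'$, then the weighted rule of $\phi$ has cost at most $J'/\nu$.*

*In particular, the profile equal to $3/5$ on $[0,1/3)$ and $6/5$ on $[1/3,1)$ has cost at most $\frac{20}{11}J'$.*

*Proof.* The first step follows [5, Lemmas 2.1 and 2.2].

**Step 1: reduction to one instant.** Define the demand $d_i$ from $a_is_i'$. As in Proposition 3, but without requiring the $a_i$ to be monotone, choose them successively so that
$$\int_0^\infty\min\big(d_i,(1-D_{i-1})^+\big)\,d\lambda=w_i.\tag{8}$$
In the given schedule, the unfinished set is always of the form $\{1,\dots,k\}$. By (2) and (8), it satisfies $\sum_{i\le k}a_is_i(\theta_i(t))\le\sum_{i\le k}w_i$. Integrating over time gives $\sum_ia_ix_i\le J'$.

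It now suffices to show that our rule satisfies
$$\sum_{i\in U}a_is_i(\theta_i)\ge\nu\sum_{i\in U}w_i$$
for every unfinished set $U$. Deleting the jobs outside $U$ can only increase the left side of (8). So we relabel $U$ as $1,\dots,k$ and use (8) with "$\ge$". We also scale all $a_i$ and $w_i$ by a common factor so that $\sum_iw_i=1$. Write $\theta_i=\phi_iw_i$, where $\phi_i\in[h/2,h]$ is the average of $\phi$ over the subinterval of job $i$.

**Step 2: truncating the demands.** Let $\lambda_i=\inf\{\lambda>0:d_i(\lambda)\le\theta_i\}$ and $z_i=\int_{\lambda_i}^\infty d_i$. By (2),
$$a_is_i(\theta_i)=\phi_iw_i\lambda_i+z_i.\tag{9}$$
Put $v_i=(w_i-z_i)^+$ and $V_i=v_1+\dots+v_i$.

For $i=1,\dots,k$ in turn, let $\tilde d_i$ equal $d_i$ up to a cutoff in $[0,\lambda_i]$ and 0 beyond it. Set $G_0=0$ and
$$G_i=\min\Big(1,\sum_{j\le i}\tilde d_j\Big),\qquad e_i=G_i-G_{i-1}=\min(\tilde d_i,\,1-G_{i-1}).$$
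Cutoff 0 gives $\int e_i=0$. By (8), cutoff $\lambda_i$ gives $\int e_i\ge w_i-z_i$. By continuity, we can choose the cutoff so that $\int e_i=v_i$. Then $G_i$ is nonincreasing and has integral $V_i$.

**Step 3: first moments.** Let $I_i=\int_0^\infty\lambda e_i\,d\lambda$. We claim that
$$\sum_iI_i\ge\sum_iv_i\Big(V_i-\frac{v_i}2\Big),\qquad I_i\le v_i\Big(\lambda_i-\frac{v_i}2\Big),\qquad I_i\le v_i\,\frac{\lambda_i+V_{i-1}}2.\tag{10}$$
The first inequality is (6) for $G_k$, since its right side equals $V_k^2/2$. The second is (6) for the function $\lambda\mapsto e_i(\lambda_i-\lambda)$ on $[0,\lambda_i]$.

For the third, let $\Lambda(y)$ be the length of the initial interval $\{G_{i-1}\ge1-y\}$, for $0<y<1$. Then $\Lambda$ is nondecreasing and has integral $V_{i-1}$. The set $\{e_i>y\}$ is either empty or an interval that starts at $\Lambda(y)$ and ends by $\lambda_i$. Its length $n(y)$ is nonincreasing and has integral $v_i$. Chebyshev's integral inequality gives
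$$I_i\le\int_0^1n(y)\,\frac{\lambda_i+\Lambda(y)}2\,dy\le v_i\,\frac{\lambda_i+V_{i-1}}2 .$$

**Step 4: combining the bounds.** The last two inequalities in (10) say that
$$I_i-v_i\Big(V_i-\frac{v_i}2\Big)\le c\,v_i(\lambda_i-V_i)$$
for $c=1$ and for $c=1/2$. It therefore also holds for $c=\phi_i/h\in[1/2,1]$. Summing over $i$ and using the first inequality in (10), we get
$$\sum_i\phi_iv_i\lambda_i\ge\sum_i\phi_iv_iV_i .$$

Each endpoint of $[V_{i-1},V_i]$ is at most the corresponding endpoint of job $i$'s subinterval. Since $\phi$ is nondecreasing, $\phi_iv_i\ge\int_{V_{i-1}}^{V_i}\phi$. Together with (9) and $z_i\ge w_i-v_i$, this yields
$$\sum_ia_is_i(\theta_i)\ge\sum_i\phi_iv_iV_i+1-V_k\ge\int_0^{V_k}u\phi(u)\,du+1-V_k\ge\nu .$$
For the two-level profile, $\nu=\frac1{30}+\frac7{20}+\frac16=\frac{11}{20}$. ∎

In the weighted model of [1], the speedup function is common, increasing and strictly concave, and smaller jobs have weights at least as large. Shortest-job-first is then an optimal completion order [2, Theorem 2]. So the factor $20/11$ holds throughout that model, including for mean slowdown. For job-dependent speedup functions, the order must be supplied.

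### 7.3 Extra Resource under Weights

The following example shows that the $\pi/2$ result does not extend to general weights.

**Proposition 13.** *For every $\beta\ge1$, there are jobs of size 1 with weights $w_1\le\dots\le w_M$ such that every rank rule with budget $\beta$, even one designed for these weights, has $J>J^*$ for some common speedup function.*

*Proof.* Let $K=\lceil2\beta\rceil$, and let $N$ be a large integer. For $c=1,\dots,K$, class $c$ consists of $n_c=N^{K-c}$ jobs of weight $1/n_c$. Some class $c$ initially receives at most $1/2$ in total. Take $s=\operatorname{cap}_{N^K}+\operatorname{cap}_{n_c}$.

Give $1/n_c$ to each job in classes $c,\dots,K$, and $N^{-K}$ to each other job. This uses budget $1+O(1/N)$. Scaling it down to budget 1 shows that, as $N\to\infty$,
$$J^*\le(c-1)+\frac{K-c+1}2+o(1).$$

Under the rule, all rates are at most 2, so no job completes before time $1/2$. At that time, the jobs of class $c$ have average remaining size at least $1/4$. Their average completion time is therefore at least $5/8$.

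Since $s(\theta)\le1+n_c\theta$, every job satisfies $T_i\ge1-n_c\int_0^1\theta_i(t)\,dt$. So each of the classes $1,\dots,c-1$ has average completion time at least $1-\beta/N$. Altogether, $J\ge J^*+1/8-o(1)$, uniformly over all rules. ∎

## 8. Conclusion

We bounded what a batch scheduler gains from knowing its concave speedup function. For mean flow time and a common speedup function, the best rank rule that ignores this function loses a factor between $1.311$ and $1.416$. The budget needed to remove the loss lies between $3/2$ and $\pi/2$. Both upper bounds are the exact performance of ArcFill, and no balanced profile improves them.

The two optimal constants remain open, and we have not determined the ratio of heSRPT$_p$ for $p>1/2$. Theorem 8 applies to rank rules only. A scheduler that estimates the speedup function while it runs may do better.
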